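# Model Checking Strategy Logic: The Exact Cost of Each Alternation Level in the Formula and in the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategy Logic (SL) specifies multi-agent games by quantifying over strategies. Mogavero, Murano, Perelli, and Vardi showed that its model-checking problem is non-elementarily decidable and $k$-ExpSpace-hard for sentences with $k$ quantifier alternations. They also stated a polynomial bound in the size of the model. We determine the complexity of every alternation level in both measures, for finite concurrent games given by their transition tables, with the action set part of the input.

In the formula, the problem is Tower-complete already without alternation. Existential quantifiers, two variables, one agent, and a fixed game suffice. In the model, it is NL-complete without alternation and $\Theta^p_{k+1}$-complete with $k\ge1$ alternations. Thus every fixed SL sentence can be checked within the polynomial hierarchy. The polynomial bound holds on turn-based games and on games of logarithmic degree, but fails in general unless P = NP.

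Finally, we classify the model complexity of Boolean-goal sentences without nested sentences, for every alternation pattern and every connective, in the worst case over goals. With $k\ge1$ alternations it is complete for P, for level $k-1$, or for level $k$ of the polynomial hierarchy, according to an explicit criterion.

## 1. Introduction

Model checking asks whether a finite description of a system meets a logical specification. When the system has several independent components, it is natural to describe it as a game and to specify what the players can enforce. The logic ATL\* [AHK02] does so through coalition modalities. *Strategy Logic* (SL, for short) names strategies by variables, which can be quantified and bound to agents. It was introduced for two-player turn-based games in [CHP10] and studied for multi-agent concurrent games by Mogavero, Murano, Perelli, and Vardi [MMPV14].

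The main model-checking theorem of [MMPV14] has two parts. The problem is non-elementarily decidable in the size of the specification, and it is stated to be P-complete in the size of the model. The accompanying lower bound says that the fragment SL[$k$-alt], with at most $k$ quantifier alternations, is $k$-ExpSpace-hard. These results suggest that alternation governs the cost in the formula and has no effect on the cost in the model.

We prove that, for full SL, the opposite holds. Throughout, games are finite, their transition tables are listed explicitly, and their action sets are part of the input. The complexities are the following (Theorem 4.6).

| | in the formula | in the model |
|---|---|---|
| SL[$0$-alt] | Tower-complete | NL-complete |
| SL[$k$-alt], $k\ge1$ | Tower-complete | $\Theta^p_{k+1}$-complete |

Here $\Theta^p_{k+1}$ is polynomial time with logarithmically many queries to a $\Sigma^p_k$ oracle. Completeness in the model means that every fixed sentence meets the upper bound and that some fixed sentence is hard.

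The first column raises the $k$-ExpSpace lower bound to the optimal one. Hardness needs only existential quantifiers, two variables, and one fixed game with a single agent.

The second column refines and corrects the polynomial bound. The analysis in [MMPV14] counts the states of a tree automaton, but the number of its transitions can be exponential in the degree of the game. This is harmless when the action set is fixed. In general, a fixed sentence can be checked in time $2^{O(\Delta)}|\mathcal G|^{O(1)}$ on games $\mathcal G$ of degree $\Delta$, and this dependence on $\Delta$ is optimal under the Exponential Time Hypothesis (Corollary 4.7).

We then locate the source of hardness inside the Boolean-goal fragment SL[BG]. Consider sentences made of $k+1\ge2$ quantifier blocks, the last one universal, followed by a non-constant Boolean function $f$ of goals without nested sentences. In the worst case over the goals, there are three possibilities (Theorem 4.9).

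- If $f$ depends on one argument, the model complexity is P-complete.
- Otherwise, it is complete for level $k-1$ of the polynomial hierarchy if $f$ is a conjunction of literals and at most one factor $\ell_0\vee(\ell_1\wedge\dots\wedge\ell_r)$ or $\ell\oplus\ell'$. Level $0$ is P.
- In all remaining cases, it is complete for level $k$.

Prefixes with an existential last block are covered by duality.

*Related works.* Bouyer, Gardy, and Markey [BGM15] extended the non-elementary lower bound to SL[BG]. Exact exponential hierarchies are known for other measures of a formula: the quantifier nesting depth in ATL with strategy contexts [LM15], and the simulation number in SL with hierarchical information [BMMRV21]. The hardness proofs behind these results use growing alternation. For the nested-goal fragment, which contains SL[BG], this is unavoidable, since each of its alternation levels is elementary [MMPV14]. A different route to elementary complexity changes the semantics of the quantifiers [GBM18]. We keep the original semantics.

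Hardness of fixed SL[BG] sentences for the levels of the polynomial hierarchy appears, as far as we recall, in Gardy's thesis [Gar17], and we do not claim that phenomenon as new. We know of no earlier matching upper bound, exact correspondence with alternation, or classification by connective.

Our formula lower bound adapts the counters of Stockmeyer [Sto74] and of Sistla, Vardi, and Wolper [SVW87], and reads propositions from strategies as in [MMPV14]. Our automata have symbolic transitions in the style of Walukiewicz [Wal02], and their closure properties follow [MS95, Wal02]. What we add is control of the complexity of a single transition. The NL procedure is related to the one for hesitant automata [KVW00]. The tractable connectives correspond to the Horn and bijunctive cases of Schaefer's theorem [Sch78].

*Outline.* Section 2 recalls SL and fixes the complexity measures. Section 3 proves the lower bounds. Section 4 gives the decision procedures and derives the completeness theorems.

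## 2. Strategy Logic

We first recall game structures and the logic. We then define alternation and the classes of connectives used in the classification.

### 2.1 Underlying framework

A *concurrent game structure* (CGS, for short) is a tuple $\mathcal G=\langle \mathrm{AP},\mathrm{Ag},\mathrm{Ac},\mathrm{St},\lambda,\tau,s_0\rangle$. It has finite non-empty sets of propositions, agents, actions, and states, a labeling $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$, a transition function $\tau:\mathrm{St}\times\mathrm{Ac}^{\mathrm{Ag}}\to\mathrm{St}$, and an initial state $s_0$. Its size $|\mathcal G|$ includes the whole table of $\tau$.

We write $\mathrm{succ}(s)$ for the range of $\tau(s,\cdot)$. The *degree* of $\mathcal G$ is $\max_s|\mathrm{succ}(s)|$. A CGS is *turn-based* if every state has an owner whose action alone determines the successor.

A *track* is a non-empty finite sequence of states, each a successor of the previous one. A *path* is an infinite such sequence. The last state of a track $\rho$ is $\mathrm{lst}(\rho)$. A *strategy* maps tracks to actions.

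Let $V$ consist of the agents and of the variables of the formula under study. An *assignment* $\chi$ maps $V$ to strategies, and $\chi(\rho)\in\mathrm{Ac}^V$ lists their actions at $\rho$. The *play* of $\chi$ from $\rho$ is given by
$$\rho^0=\rho,\qquad \rho^{i+1}=\rho^i\cdot\tau\big(\mathrm{lst}(\rho^i),\chi(\rho^i)|_{\mathrm{Ag}}\big).$$

### 2.2 Syntax and semantics

For propositions $p$, variables $x$, and agents $a$, the formulas are
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid[\![x]\!]\varphi\mid(a,x)\varphi .$$
The relation $\mathcal G,\chi,\rho\models\varphi$ has the usual Boolean clauses and the following ones.

- $p$ holds if $p\in\lambda(\mathrm{lst}(\rho))$.
- $\langle\!\langle x\rangle\!\rangle\varphi$ holds if $\varphi$ holds under $\chi[x\mapsto g]$ for some strategy $g$. The quantifier $[\![x]\!]$ is its dual.
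- $(a,x)\varphi$ holds if $\varphi$ holds under $\chi[a\mapsto\chi(x)]$.
- $\mathsf X$, $\mathsf U$, $\mathsf R$, and the derived $\mathsf F$, $\mathsf G$ are read as in LTL along $\rho^0,\rho^1,\dots$, with $\chi$ unchanged.

Only the values of strategies on extensions of $\rho$ matter. Hence this is equivalent to the semantics of [MMPV14], which shifts the strategies instead of recording the track.

A temporal operator makes all agents free, a binding $(a,x)$ replaces a free $a$ by a free $x$, and a quantifier binds its variable. A *sentence* has no free agent or variable. Its truth depends only on $\mathrm{lst}(\rho)$, and $\mathcal G\models\varphi$ means that it holds at $s_0$. Every formula has a *positive normal form*, in which only propositions are negated.

### 2.3 Alternation

**Definition 2.1 (Alternation).** Let $\mathrm E_0=\mathrm A_0$ be the set of quantifier-free formulas in positive normal form. Let $\mathrm E_{j+1}$ be the closure of $\mathrm A_j$ under $\wedge,\vee,\mathsf X,\mathsf U,\mathsf R$, bindings, and existential quantifiers. Define $\mathrm A_{j+1}$ dually.

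A sentence is in SL[$k$-alt] if the following holds after vacuous quantifiers and bindings are deleted. Every subsentence that starts with a quantifier, with its own proper subsentences read as propositions, has its positive normal form in $\mathrm E_{k+1}\cup\mathrm A_{k+1}$.

This is the count of quantifier switches used in [MMPV14].

For a fixed sentence $\varphi$, let $\mathrm{MC}(\varphi)$ be the problem of deciding $\mathcal G\models\varphi$. The sets AP and Ag are fixed with $\varphi$. A set of sentences is *$\mathcal C$-complete in the model* if $\mathrm{MC}(\varphi)$ is in $\mathcal C$ for all its members and is $\mathcal C$-hard for some member. Reductions use logarithmic space for NL and P, and polynomial time for the classes of the polynomial hierarchy.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. The class Tower consists of the problems decidable in time $\mathrm{tow}(e(n))$ for some elementary $e$. It has complete problems under elementary reductions [Sch16].

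### 2.4 Flat sentences and their connectives

A *goal* is a formula $\flat\psi$, where $\flat$ is a sequence of bindings that binds every agent once. A *flat sentence with connective* $f:\{0,1\}^m\to\{0,1\}$ has the form
$$\wp\,f(\flat_1\psi_1,\dots,\flat_m\psi_m),$$
where $\wp$ is a sequence of quantifiers and the $\psi_i$ are LTL formulas. A *block* is a maximal run of quantifiers of the same kind in $\wp$. The fragment SL[BG] also allows such sentences to be nested in place of propositions.

A *literal* is an argument of $f$ or its negation. A *clause* is a disjunction of literals on distinct arguments, which we treat as a set. A *prime implicate* is an inclusion-minimal clause implied by $f$. Every non-constant $f$ is the conjunction of its prime implicates.

**Definition 2.2 (Light and Heavy Connectives).** A non-constant $f$ is *light* if its prime implicates with more than one literal satisfy one of these conditions:

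1. they all have two literals, and some literal is common to all of them (there may be no such implicates);
2. they are exactly $\ell\vee\ell'$ and $\neg\ell\vee\neg\ell'$, for some $\ell,\ell'$.

Otherwise $f$ is *heavy*.

So a light connective is a conjunction of literals and at most one factor $\ell_0\vee(\ell_1\wedge\dots\wedge\ell_r)$ or $\ell\oplus\ell'$. Ternary disjunction and majority are heavy.

The *literal graph* of $f$ joins two literals when they occur together in a prime implicate. Its vertices are the endpoints of these edges.

**Lemma 2.3 (Literal Graph).** *If $f$ is heavy, then no vertex of its literal graph lies on all edges, and the vertices involve at least three arguments.*

*Proof.* The graph has an edge, since otherwise condition 1 holds. If a vertex lies on all edges, there is no triangle. Then no prime implicate has three or more literals, and again condition 1 holds.

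Suppose that only two arguments are involved. Two distinct binary prime implicates on these arguments cannot share a literal, as $f$ would imply that literal alone. Hence there is only one of them, or condition 2 holds. ∎

## 3. Model-Checking Hardness

Subsection 3.1 treats a fixed structure and Subsection 3.2 a fixed sentence.

### 3.1 Hardness in the formula

For a finite set $P$ of propositions, let $\mathcal G_P$ have one agent $\alpha$ and $\mathrm{St}=\mathrm{Ac}=2^P$, with $\lambda(s)=s$ and $\tau(s,c)=c$. For $p\in P$ and a variable $x$, put
$$p_x=(\alpha,x)\mathsf Xp .$$
This formula holds at $\rho$ iff $p\in\chi(x)(\rho)$. Its negation is equivalent to $(\alpha,x)\mathsf X\neg p$.

Fix a strategy for $\alpha$ and call the tracks of its play *positions*. Below, $\alpha$ is rebound only inside the formulas $p_x$, so all other temporal operators move along these positions. A strategy for $x$ spells a word over $2^P$ on the positions, and every word arises in this way. Hence $\langle\!\langle x\rangle\!\rangle$ acts as a quantifier over words.

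Assume that $P$ contains $\mathsf z,\mathsf m,\mathsf b,\mathsf c$. Let $n_0=1$ and $n_{h+1}=n_h2^{n_h}$, so that $n_h\ge\mathrm{tow}(h)$.

**Lemma 3.1 (Existential Jumps).** *Let $\theta\in\mathrm E_1$ use only the variables $x,y$, at most one of them free. For every $h$ one can construct a formula $\mathsf J_h\theta\in\mathrm E_1$ of size $2^{O(h)}+|\theta|$, using only $x,y$ and no new free variable, that holds at position $i$ iff $\theta$ holds at position $i+n_h$.*

*Proof.* Put $\mathsf J_0\theta=\mathsf X\theta$. For the inductive step, assume by symmetry that $y$ is not free in $\theta$. Write $\mathsf z,\mathsf m,\mathsf b,\mathsf c$ for $\mathsf z_y,\mathsf m_y,\mathsf b_y,\mathsf c_y$, and put $\mathsf{end}=\mathsf b\wedge\mathsf c\wedge\mathsf X\mathsf m$. Let $\mathsf J_{h+1}\theta$ be $\langle\!\langle y\rangle\!\rangle$ applied to the conjunction of:

1. $\mathsf G(\mathsf X\mathsf z\to\mathsf z)\wedge\mathsf J_h(\mathsf z\wedge\mathsf X\neg\mathsf z)$;
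2. $\mathsf m\wedge\mathsf X\mathsf G(\mathsf X\mathsf z\to\neg\mathsf m)\wedge\mathsf G(\mathsf X\mathsf z\to\neg\mathsf b)$;
3. $\mathsf G(\mathsf m\to\mathsf c)\wedge\mathsf G\big(\mathsf X\neg\mathsf m\to(\mathsf X\mathsf c\leftrightarrow(\mathsf b\wedge\mathsf c))\big)$;
4. $\mathsf G\bigvee_{u,v\in\{0,1\}}\Big((\mathsf m\leftrightarrow u)\wedge((\mathsf b\oplus\mathsf c)\leftrightarrow v)\wedge\mathsf J_h\big((\mathsf m\leftrightarrow u)\wedge(\mathsf b\leftrightarrow v)\big)\Big)$;
5. $(\neg\mathsf{end})\,\mathsf U\,(\mathsf{end}\wedge\mathsf X\theta)$.

Count positions from the current one and put $n=n_h$. By item 1, $\mathsf X\mathsf z$ holds exactly at $0,\dots,n-1$. By items 2 and 4, $\mathsf m$ marks exactly the multiples of $n$. These cut the word into segments of length $n$.

Read $\mathsf b$ on each segment as a binary number, least significant bit first. By item 2, the first number is zero. By item 3, $\mathsf c$ holds iff all earlier bits of the segment are $1$. Thus item 4 increments the number modulo $2^n$ from each segment to the next.

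Items 1–4 therefore have exactly one solution for the four propositions. In it, $\mathsf{end}$ first holds at the last position of the first all-ones segment, which is $n2^n-1$. So item 5 says that $\theta$ holds at $n_{h+1}$.

Only quantifier-free formulas are negated, so the positive normal form is in $\mathrm E_1$. There are five uses of $\mathsf J_h$, each on a formula of constant size whose only free variable is $y$. The formula $\theta$ occurs once, outside all of them. This gives the claims on size and variables. ∎

**Theorem 3.2 (Hardness Without Alternation).** *There is a fixed one-agent CGS on which model checking of $\mathrm E_1$ sentences with two variables is Tower-hard.*

*Proof.* Fix a Tower-complete language and a deterministic one-tape machine that decides it in space $\mathrm{tow}(e(|w|))$, with $e$ elementary. The machine never moves left of its first cell, and its halting configurations repeat forever. Given a non-empty input $w$, choose $h$, elementary in $|w|$, such that $n=n_h$ exceeds both the space bound and $|w|$ by at least $3$.

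Write each configuration as $\#$ followed by $n-1$ cells, with the control state attached to the scanned cell. Let $\Gamma$ be the resulting alphabet and $u_0u_1\cdots$ the concatenation of the configurations of the run. There is a function $\mathrm{nx}:\Gamma^3\to\Gamma$, depending only on the machine, such that
$$u_{i+1+n}=\mathrm{nx}(u_i,u_{i+1},u_{i+2})\qquad(i\ge0).$$
This recurrence and the letters $u_0,\dots,u_n$ determine the word.

Let $P=\Gamma\cup\{\mathsf z,\mathsf m,\mathsf b,\mathsf c\}$. For $a\in\Gamma$, let $[a]$ say that $a_x$ holds and that $a'_x$ fails for all other $a'\in\Gamma$. Let $\eta$ be the conjunction of:

- item 1 of the previous proof, written for $\mathsf z_x$;
- $\bigwedge_{i\le|w|}\mathsf X^i[u_i]\ \wedge\ \mathsf X^{|w|+1}\mathsf G(\mathsf X\mathsf z_x\to[\mathrm{blank}])\ \wedge\ \mathsf J_h[\#]$;
- $\mathsf G\bigvee_{a,b,c\in\Gamma}\big([a]\wedge\mathsf X[b]\wedge\mathsf X\mathsf X[c]\wedge\mathsf X\mathsf J_h[\mathrm{nx}(a,b,c)]\big)$;
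- $\mathsf F\bigvee_a[a]$, where $a$ ranges over the letters carrying an accepting state.

The first three conjuncts force $x$ to spell the run, and some choice of $x$ satisfies them. Hence $\mathcal G_P\models\langle\!\langle y\rangle\!\rangle(\alpha,y)\langle\!\langle x\rangle\!\rangle\eta$ iff $w$ is accepted. This sentence is in $\mathrm E_1$ and is computed in elementary time. ∎

### 3.2 Hardness in the model

Fix a non-constant $f:\{0,1\}^m\to\{0,1\}$ and an alternating sequence $Q_1,\dots,Q_{k+1}$ of quantifiers. The reductions pass through the following finite games.

**Definition 3.3 (Cell Games).** A *cell game* consists of:

- a finite set $U$ of *cells*, where each $u\in U$ has a level in $\{1,\dots,k+1\}$ and a non-empty set $R_u\subseteq\{0,1\}^m$;
- finite non-empty sets $A_1,\dots,A_{k+1}$ and a table $r:A_1\times\dots\times A_{k+1}\to U^m$.

In round $j=1,\dots,k+1$, player $Q_j$ chooses $a_j\in A_j$ and a vector $w_u\in R_u$ for each cell $u$ of level $j$. Let $r(a_1,\dots,a_{k+1})=(u_1,\dots,u_m)$. Player $\exists$ wins if
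$$f\big((w_{u_1})_1,\dots,(w_{u_m})_m\big)=1 .$$

We say that the tuple $(u_1,\dots,u_m)$ *reads* argument $i$ from cell $u_i$.

**Lemma 3.4 (Cell Game Reduction).** *There is a flat sentence $\varphi$ with connective $f$ and blocks $Q_1,\dots,Q_{k+1}$ such that deciding whether $\exists$ wins a cell game reduces in polynomial time to $\mathrm{MC}(\varphi)$. The structure produced has $|U|+O(1)$ states.*

*Proof.* The agents are $\alpha_1,\dots,\alpha_{k+1}$ and $\gamma_0,\dots,\gamma_m$. For $1\le i\le m$, let $\flat_i$ bind each $\alpha_j$ to $x_j$, the agent $\gamma_i$ to $z_1$, and every other $\gamma$-agent to $z_0$. Put
$$\varphi=Q_1z_0\,Q_1z_1\,Q_1x_1\,Q_2x_2\cdots Q_{k+1}x_{k+1}\ f(\flat_1\mathsf X\mathsf Xp_1,\dots,\flat_m\mathsf X\mathsf Xp_m).$$

The states are an initial root, the cells, and one sink for each $w\in\{0,1\}^m$. The sink $w$ is labeled by $\{p_i:w_i=1\}$. The actions are $0,\dots,N-1$, for any $N$ at least $2^m$ and at least every $|A_j|$. Fix surjections from the actions onto each $A_j$ and each $R_u$. Fix also a sink $w^*$ whose value under $f$ makes $Q_1$ lose. The transitions are as follows.

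- At the root, suppose that some $\gamma_i$ with $i\ge1$ plays $1$ and all other $\gamma$-agents play $0$. The successor is then the $i$-th cell of $r(a_1,\dots,a_{k+1})$, where $a_j$ is decoded from the action of $\alpha_j$. In all other cases it is $w^*$.
- At a cell $u$ of level $j$, the action of $\alpha_j$ selects a sink in $R_u$.

Unless $z_0$ and $z_1$ play $0$ and $1$, respectively, at the root, all $m$ plays enter $w^*$ and $Q_1$ loses. So we may assume that they do. Only the actions of $x_j$ at the root and at the cells of level $j$ then matter, and they form an arbitrary move of round $j$. The play of $\flat_i$ visits $u_i$ and then $w_{u_i}$, so the $i$-th goal has value $(w_{u_i})_i$. ∎

We use the standard complete problems for the polynomial hierarchy [Sto76, Wra76]. Truth of quantified Boolean formulas with $j\ge1$ blocks is $\Sigma^p_j$-complete if the first block is existential, and $\Pi^p_j$-complete otherwise. The matrix may be taken in 3-CNF if the last block is existential, and in 3-DNF otherwise. In the next two lemmas, *hard for level $j$* means $\Sigma^p_j$-hard if $Q_1=\exists$ and $\Pi^p_j$-hard if $Q_1=\forall$.

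**Lemma 3.5 (Two Arguments).** *If $k\ge2$, $Q_{k+1}=\forall$, and $f$ depends on at least two arguments, then cell games are hard for level $k-1$.*

*Proof.* Let $f$ depend on arguments $i\ne i'$. Fixing all arguments except $i$ to suitable constants turns $f$ into a literal $\ell$ on $i$. In the same way we obtain a literal $\ell'$ on $i'$.

Take a quantified Boolean formula with blocks $Q_1,\dots,Q_{k-1}$. Since $Q_{k-1}=\forall$, its matrix may be taken in 3-DNF. Each variable gets a cell, at the level of its block, with two vectors. The vector for *true* satisfies $\ell$ and falsifies $\ell'$. The vector for *false* does the opposite. Add cells with singleton sets $R_u$ to supply constants.

Let $A_k$ be the set of terms and $A_{k+1}=\{1,2,3\}$. The other $A_j$ are singletons. Thus $\exists$ selects a term and $\forall$ selects one of its literals. For a positive literal, the table reads argument $i$ from the cell of its variable and supplies the constants that turn $f$ into $\ell$. For a negative literal, it does the same with $i'$ and $\ell'$. Then $f$ evaluates to the value of the selected literal. Hence $\exists$ wins iff the formula is true. ∎

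For a heavy connective, a single block suffices to check the matrix.

**Lemma 3.6 (Heavy Connectives).** *If $k\ge1$, $Q_{k+1}=\forall$, and $f$ is heavy, then cell games are hard for level $k$. The number of cells is linear in the number of variables and clauses of the source formula.*

*Proof.* Take a quantified Boolean formula with blocks $Q_1,\dots,Q_k$ and a matrix in 3-CNF. We build a list of *constraints*, each a tuple in $U^m$. A constraint is satisfied if $f$ is true on the arguments that it reads. The set $A_{k+1}$ is this list, the other $A_j$ are singletons, and $r$ returns the selected constraint. So $\exists$ has to satisfy all constraints.

Write $u\models\ell$ if $w_u$ satisfies $\ell$. A *wire* from $(u,\ell)$ to $(u',\ell')$ is a set of constraints, with fresh auxiliary cells of level $k$, that has two properties.

- **(W1)** If its constraints hold, then $u\models\ell$ or $u'\models\ell'$.
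- **(W2)** If exactly one of $u\models\ell$ and $u'\models\ell'$ holds, then the auxiliary vectors can be chosen so that its constraints hold.

We claim that a wire of constant size exists for any two vertices $\ell,\ell'$ of the literal graph.

First let $\{\ell,\ell'\}$ be an edge, contained in a prime implicate $C$. Add a cell whose vectors are all those that falsify every literal of $C\setminus\{\ell,\ell'\}$. Use one constraint. It reads the argument of $\ell$ from $u$, that of $\ell'$ from $u'$, and all others from the new cell. Since $f$ implies $C$, (W1) holds. Since $C$ is minimal, for each literal of $C$ some model of $f$ satisfies that literal and no other literal of $C$. This gives (W2).

For arbitrary vertices $\ell,\ell'$, we find oriented edges $(\ell_1,\ell_1'),\dots,(\ell_t,\ell_t')$ with
$$t\le3,\qquad\ell_1=\ell,\qquad\ell_t'=\ell',\qquad\ell_i'\ne\ell_{i+1}\quad(i<t).$$
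Choose any edges $(\ell,a)$ and $(b,\ell')$. If $a\ne b$, these two suffice. If $a=b$, insert between them an edge that avoids $a$, which exists by Lemma 2.3.

Put $u_0=u$ and $u_t=u'$. For $0<i<t$, add a cell $u_i$ whose vectors are those satisfying exactly one of $\ell_i'$ and $\ell_{i+1}$. Either of the two can be the satisfied one, because they are distinct. For each $i\le t$, join $(u_{i-1},\ell_i)$ to $(u_i,\ell_i')$ by an edge wire.

If all constraints hold and $u_0\not\models\ell_1$, then $u_1\models\ell_1'$, hence $u_1\not\models\ell_2$, and so on until $u_t\models\ell'$. This proves (W1). For (W2), let each intermediate $u_i$ satisfy $\ell_{i+1}$ if $u\models\ell$, and $\ell_i'$ otherwise. Every edge wire then has exactly one satisfied end. The claim follows.

Now fix two distinct vertices $\ell^+,\ell^-$. By Lemma 2.3, we can also fix three vertices $\ell^1,\ell^2,\ell^3$ on distinct arguments.

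- Each Boolean variable gets a cell, at the level of its block, with two vectors. The vector for *true* satisfies $\ell^+$ and falsifies $\ell^-$. The vector for *false* does the opposite.
- Each clause of the matrix gets a cell of level $k$, whose vectors are those falsifying at least one of $\ell^1,\ell^2,\ell^3$.
- Suppose that the $i$-th literal of the clause with cell $u'$ is on the variable with cell $u$. Add a wire to $(u',\ell^i)$, starting from $(u,\ell^+)$ if the literal is positive and from $(u,\ell^-)$ otherwise.

Fix truth values for the variables. If a clause is false and all constraints hold, (W1) forces its cell to satisfy $\ell^1,\ell^2,\ell^3$, which is impossible. If all clauses are true, let each clause cell satisfy $\ell^i$ exactly when its $i$-th literal is false. This vector is allowed, and (W2) then satisfies every wire.

The clause cells and auxiliary cells are chosen by $\exists$ in round $k$, together with the last block of variables. Hence $\exists$ wins iff the quantified formula is true. ∎

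Nesting of sentences raises the lower bound further.

**Theorem 3.7 (Hardness in the Model).** *For each $k\ge1$ there is an SL[BG] sentence $\Phi$ with $k$ alternations such that $\mathrm{MC}(\Phi)$ is $\Theta^p_{k+1}$-hard. For $k=0$ there is one for which it is NL-hard.*

*Proof.* For $k=0$, the sentence $\langle\!\langle x\rangle\!\rangle(\alpha,x)\mathsf Fp$ expresses graph reachability.

Let $k\ge1$. Lemmas 3.4 and 3.6, applied to ternary disjunction, give a flat sentence with $k$ alternations that is hard for $\Sigma^p_k$ or for $\Pi^p_k$. Negating it if needed, we obtain a $\Sigma^p_k$-hard sentence $\varphi$.

Consider a polynomial-time machine that makes $O(\log n)$ queries to a $\Sigma^p_k$ oracle. On a given input, list the polynomially many answer sequences that lead to acceptance. For the $i$-th sequence, let $Y_i$ say that all queries answered *yes* are true. Let $N_i$ say that some query answered *no* is true. Both are $\Sigma^p_k$ statements, and the machine accepts iff $Y_i\wedge\neg N_i$ holds for some $i$. This normal form is standard [Wag90, BH91].

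Reduce each $Y_i$ and $N_i$ to an instance of $\mathrm{MC}(\varphi)$, using a common action set. Take the disjoint union of these structures. Label the roots of the $Y_i$ by a fresh proposition $\mathsf{yes}$ and those of the $N_i$ by $\mathsf{no}$. For each $i$, add a state whose successors are the two corresponding roots. Add an initial state whose successors are these new states, or only itself if the list is empty.

Let $\mathsf{EX}\theta$ abbreviate $\langle\!\langle\bar x\rangle\!\rangle\flat\,\mathsf X\theta$, with a separate variable for each agent. The sentence
$$\Phi=\mathsf{EX}\big(\mathsf{EX}(\mathsf{yes}\wedge\varphi)\wedge\mathsf{EX}(\mathsf{no}\wedge\neg\varphi)\big)$$
holds iff the machine accepts. Since $\varphi$ is a subsentence, $\Phi$ still has $k$ alternations. ∎

## 4. Model-Checking Procedures

We use automata whose states depend only on the formula. Their transitions are never listed, and we measure instead the complexity of recognizing a legal transition. Subsection 4.1 develops these automata. Subsection 4.2 applies them to SL, and Subsection 4.3 to flat sentences.

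We rely on three classical facts [EJ91, GTW02].

- Every $\omega$-regular language has a deterministic parity automaton.
- Parity games with finitely many priorities are positionally determined on arbitrary graphs.
- The winning region of such a game is given by a nested fixpoint with one variable per priority.

### 4.1 Local automata

**Definition 4.1 (Local Automata).** A *local automaton* has a finite set $Q$ of states, an initial state $q_0$, priorities $\Omega:Q\to\mathbb N$, and a predicate $\delta_q(\mathcal G,s,v,M)$ for each $q\in Q$. Here $s$ is a state of $\mathcal G$, $v\in\mathrm{Ac}^V$, and $M\subseteq\mathrm{succ}(s)\times Q$ is a *marking*. Each predicate is monotone in $M$.

The *acceptance game* for $(\mathcal G,\chi,\rho)$ starts at $(\rho,q_0)$. At $(\sigma,q)$, Eve chooses a marking $M$ with $\delta_q(\mathcal G,\mathrm{lst}(\sigma),\chi(\sigma),M)$. Adam chooses $(t,q')\in M$, and the game moves to $(\sigma t,q')$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even.

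The automaton *recognizes* $\varphi$ if Eve wins exactly when $\mathcal G,\chi,\rho\models\varphi$.

We omit arguments of $\delta_q$ that are clear from the context. A *$\mathcal C$-automaton* is one whose predicates belong to the complexity class $\mathcal C$.

An automaton is *thin* if there are a constant $c$, a rank in a finite linear order for each state, and logarithmic-space predicates $\delta_q^\circ$, with the following properties.

- $\delta_q(M)$ holds iff $\delta_q^\circ(M')$ holds for some $M'\subseteq M$.
- If $\delta^\circ_q(M')$ holds, then $|M'|\le c$, no state in $M'$ has higher rank than $q$, and at most one pair in $M'$ has a state of the same rank as $q$.

In a thin automaton, Eve may restrict herself to markings that satisfy $\delta^\circ_q$. These can be enumerated, so every thin automaton is a P-automaton.

**Lemma 4.2 (Positive Closure).** *The formulas recognized by thin automata include propositions and their negations, and are closed under $\wedge,\vee,\mathsf X,\mathsf U,\mathsf R$, bindings, and existential quantifiers. The same holds for $\Sigma^p_j$-automata, for every $j\ge1$.*

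*Proof.* A proposition or its negation needs one state, whose predicate tests $\lambda(s)$. For a binding $(a,x)$, replace $v$ by $v[a\mapsto v(x)]$ in all predicates.

For the Boolean and temporal operators, take disjoint automata for the operands. Let $q^1,q^2$ be their initial states, and let $\delta^1,\delta^2$ be the predicates of these states, each applied to its own part of $M$. Put $t=\tau(s,v|_{\mathrm{Ag}})$. Add a new initial state $q$ as follows.

| operator | $\delta_q$ | priority of $q$ |
|---|---|---|
| $\wedge$ | $\delta^1\wedge\delta^2$ | any |
| $\vee$ | $\delta^1\vee\delta^2$ | any |
| $\mathsf X$ | $(t,q^1)\in M$ | any |
| $\mathsf U$ | $\delta^2\vee(\delta^1\wedge(t,q)\in M)$ | odd |
| $\mathsf R$ | $\delta^2\wedge(\delta^1\vee(t,q)\in M)$ | even |

Eve can satisfy $\delta^i$ by a marking of winning positions exactly when the $i$-th operand holds. Correctness thus follows from the usual unfoldings of the temporal operators. Membership in $\Sigma^p_j$ is preserved. Thinness is preserved by giving $q$ a new highest rank and taking unions of the small markings.

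It remains to treat $\langle\!\langle x\rangle\!\rangle\varphi$. Let $\mathcal A$ recognize $\varphi$. Let $\mathcal D$ be a deterministic parity word automaton over $2^{Q\times Q}$ with the following language. It accepts $R_0R_1\cdots$ iff every infinite sequence $q_0q_1\cdots$ that starts in the initial state and has $(q_i,q_{i+1})\in R_i$ for all $i$ satisfies the parity condition of $\mathcal A$.

The new automaton $\mathcal A'$ has states $(S,d)$, where $\emptyset\ne S\subseteq Q$ and $d$ is a state of $\mathcal D$. The priority is that of $d$. The initial state pairs $\{q_0\}$ with the initial state of $\mathcal D$.

A *witness* at $(S,d)$ consists of an action $b$ and markings $M_q$, for $q\in S$, such that $\delta_q(s,v[x\mapsto b],M_q)$ holds. It defines relations
$$R_t=\{(q,q'):q\in S,\ (t,q')\in M_q\}$$
and an *induced marking*
$$\big\{\big(t,(\mathrm{range}(R_t),\mathcal D(d,R_t))\big):R_t\ne\emptyset\big\}.$$
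The predicate of $(S,d)$ says that $M$ contains the induced marking of some witness.

Suppose that Eve wins for $\mathcal A$ under $\chi[x\mapsto g]$, and fix a positional winning strategy. In $\mathcal A'$, at track $\sigma$, she takes $b=g(\sigma)$, takes for $M_q$ her move at $(\sigma,q)$, and plays the induced marking. Every $(\sigma,q)$ with $q\in S$ is reachable under her strategy, so these moves exist. Along an infinite play, every sequence of states through the relations is a play consistent with her strategy. Hence $\mathcal D$ accepts and she wins.

Conversely, suppose that Eve wins for $\mathcal A'$. We may assume that she plays induced markings, since shrinking a marking only restricts Adam. An induced marking has at most one pair for each successor. Thus each track $\sigma$ is reached by at most one partial play, and we obtain at most one witness for $\sigma$. Let $g(\sigma)$ be its action, and define $g$ arbitrarily on the other tracks.

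In the game for $\mathcal A$ under $\chi[x\mapsto g]$, Eve plays at $(\sigma,q)$ the marking $M_q$ of that witness. She is never stuck, because $q$ always belongs to the set $S$ at $\sigma$. Each infinite play runs through a sequence of relations accepted by $\mathcal D$, so she wins.

A witness has polynomial size, so membership in $\Sigma^p_j$ is preserved for $j\ge1$.

In the thin case, define witnesses with $\delta_q^\circ$ in place of $\delta_q$. The correctness proof is unchanged. Witnesses can now be enumerated in logarithmic space, and induced markings have at most $c|Q|$ pairs. Rank $(S,d)$ lexicographically by $(r,n)$, where $r$ is the highest rank in $S$ and $n$ is the number of states of that rank in $S$. Together, the markings $M_q$ contain at most $n$ pairs of rank $r$ and none of higher rank. So no successor gets a rank above $(r,n)$, and at most one gets rank $(r,n)$. ∎

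**Lemma 4.3 (Complementation).** *If $\varphi$ is recognized by a P-, $\Sigma^p_j$-, or $\Pi^p_j$-automaton, then $\neg\varphi$ is recognized by a P-, $\Pi^p_j$-, or $\Sigma^p_j$-automaton, respectively.*

*Proof.* Increase all priorities by one and put
$$\bar\delta_q(M)=\neg\delta_q\big((\mathrm{succ}(s)\times Q)\setminus M\big).$$
By monotonicity, $\bar\delta_q(M)$ holds iff $M$ meets every marking that satisfies $\delta_q$.

If Eve wins the original game, Adam wins the new one by always choosing a pair that also lies in her original marking. Otherwise, Adam has a positional winning strategy in the original game. Eve then wins the new game by playing the set of all his answers to legal markings at the current position. ∎

**Lemma 4.4 (Evaluation).** *Let $\varphi$ be a sentence. If a thin automaton recognizes it, then $\mathrm{MC}(\varphi)\in\mathrm{NL}$. If a $\mathcal C$-automaton recognizes it, where $\mathcal C$ is P, $\Sigma^p_j$, or $\Pi^p_j$ with $j\ge1$, then $\mathrm{MC}(\varphi)\in\mathcal C$.*

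*Proof.* Choose the assignment in which all strategies always play one fixed action. Legal moves then depend only on the last state of the track. So it suffices to solve a game in which Eve's positions form the set $\mathrm{St}\times Q$.

For $\mathcal C=\Sigma^p_j$, guess a set $W$ of positions that contains $(s_0,q_0)$ and, for each member, a marking contained in $W$. Verify that these markings are legal. Verify also that every cycle of the resulting graph has an even largest priority. This is a $\Sigma^p_j$ procedure, and it is correct by positional determinacy. The case $\Pi^p_j$ follows from Lemma 4.3.

For $\mathcal C=\mathrm P$, let $h$ be the largest priority. By monotonicity, Eve's winning region is
$$\kappa_hZ_h\cdots\kappa_0Z_0.\ \big\{(s,q):\delta_q\big(s,\ Z_{\Omega(q)}\cap(\mathrm{succ}(s)\times Q)\big)\big\},$$
where $\kappa_i$ is the greatest fixpoint for even $i$ and the least for odd $i$. As $h$ is constant, direct iteration evaluates the predicates polynomially many times.

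For a thin automaton, we show by induction on $r$ that the winning positions of rank $r$ can be recognized in NL. At such a position, guess a marking that satisfies $\delta_q^\circ$ and verify its pairs of lower rank by the earlier procedures. If it has no pair of rank $r$, accept. Otherwise, move to its unique pair of rank $r$ and repeat.

Eve wins iff this process can accept, or can reach a cycle whose largest priority is even. Such a cycle is detected by guessing and storing one position. The number of ranks and the size of the markings are constant, so logarithmic space suffices. ∎

### 4.2 SL model checking

Thinness is what allows the innermost quantifier block to be handled in polynomial time.

**Lemma 4.5 (SL Formula Automaton).** *Every formula in $\mathrm E_1$ is recognized by a thin automaton. For $k\ge1$, every formula in $\mathrm E_{k+1}$ is recognized by a $\Sigma^p_k$-automaton, and every formula in $\mathrm A_{k+1}$ by a $\Pi^p_k$-automaton.*

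*Proof.* The first claim follows from Lemma 4.2. By Lemma 4.3, formulas in $\mathrm A_1$ then have P-automata.

Proceed by induction on $k\ge1$. Formulas in $\mathrm A_k$ have P-automata if $k=1$ and $\Pi^p_{k-1}$-automata otherwise. In both cases these are $\Sigma^p_k$-automata. Lemma 4.2 gives the claim for $\mathrm E_{k+1}$, and Lemma 4.3 gives it for $\mathrm A_{k+1}$. ∎

We can now prove the main theorem.

**Theorem 4.6 (SL Model Checking).** *On finite, explicitly given CGSs, the following hold.*

1. *For every $k\ge0$, model checking SL[$k$-alt] is Tower-complete. Hardness holds on a fixed one-agent structure, with two variables and no alternation.*
2. *SL[$0$-alt] is NL-complete in the model.*
3. *For every $k\ge1$, SL[$k$-alt] is $\Theta^p_{k+1}$-complete in the model.*

*Items 2 and 3 also hold for the corresponding levels of SL[BG].*

*Proof.* The procedure of [MMPV14] places model checking of SL in Tower. The lower bounds are Theorems 3.2 and 3.7. It remains to prove the upper bounds in the model.

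Fix a sentence of SL[$k$-alt]. Processing its subsentences from the inside out gives a fixed sequence $\varphi_1,\dots,\varphi_c$ of $\mathrm E_{k+1}$ sentences. A subsentence in $\mathrm A_{k+1}$ is handled through its negation. Each $\varphi_i$ may use fresh propositions for the sets $S_1,\dots,S_{i-1}$ of states that satisfy the earlier sentences. The answer is a Boolean function of the labels of $s_0$.

If $k=0$, each stage is in NL by Lemmas 4.4 and 4.5. Since NL is closed under complement [Imm88, Sze88], a stage can guess and verify an earlier label whenever it needs one. There are constantly many stages, so the whole problem is in NL.

If $k\ge1$, each stage is in $\Sigma^p_k$. We apply the census argument of [BH91]. Suppose that $|S_1|,\dots,|S_{i-1}|$ are known. Then "$|S_i|\ge n$" is a $\Sigma^p_k$ question. To answer it, guess sets $T_1,\dots,T_{i-1}$ of the known sizes and a set $T_i$ of size $n$. For each $j\le i$, verify that all states of $T_j$ satisfy $\varphi_j$ under the labeling $T_1,\dots,T_{j-1}$. By induction on $j$, a successful guess has $T_j=S_j$ for all $j<i$.

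Binary search therefore finds all the sizes with $O(\log|\mathrm{St}|)$ queries. One last query of the same kind guesses the sets and evaluates the Boolean function at $s_0$. ∎

The construction also shows where the polynomial bound is valid. The turn-based case is close to known results on monadic logic over unfoldings [Wal02, LM15].

**Corollary 4.7 (Dependence on the Degree).** *For every fixed SL sentence, model checking takes time $2^{O(\Delta)}|\mathcal G|^{O(1)}$ on structures of degree $\Delta$, and polynomial time on turn-based structures. Under the Exponential Time Hypothesis, some flat sentence with one alternation cannot be checked in time $2^{o(\Delta)}|\mathcal G|^{O(1)}$.*

*Proof.* Each predicate built in Lemmas 4.2 and 4.3 is a fixed expression that quantifies over actions, successors, and markings. There are $2^{O(\Delta)}$ markings. Exhaustive evaluation, together with the fixpoint iteration of Lemma 4.4, gives the first bound.

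In a turn-based structure, an action matters at $s$ only through the successor that it selects when the owner plays it. Once the label and the owner of $s$ are fixed, each predicate is therefore a fixed monadic second-order formula over the set $\mathrm{succ}(s)$, using only equality and membership. Its free variables color the elements of that set. The truth of such a formula depends only on the number of elements of each color, counted up to a constant threshold. So it can be evaluated in polynomial time.

Finally, Lemmas 3.4 and 3.6 with $k=1$ reduce 3-SAT to structures whose degree is linear in the number of variables and clauses. The last claim follows from the sparsification lemma [IPZ01]. ∎

### 4.3 Flat SL[BG] model checking

For a light connective, the two innermost blocks can be handled together in polynomial time.

**Lemma 4.8 (Light Connective Automaton).** *If $f$ is light and $\psi_1,\dots,\psi_m$ are LTL formulas, then*
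$$\xi=\langle\!\langle\bar x\rangle\!\rangle[\![\bar y]\!]\,f(\flat_1\psi_1,\dots,\flat_m\psi_m)$$
*is recognized by a P-automaton. The formula $\xi$ may have free variables.*

*Proof.* Let $\mathrm{Cl}$ be the set of non-empty subclauses of prime implicates of $f$. The *goals of* a clause are those whose arguments occur in it. For $C\in\mathrm{Cl}$, let $C[\psi]$ be the LTL formula obtained by substituting $\psi_i$ for argument $i$. An *obligation* is a set $K\subseteq\mathrm{Cl}$ that does not contain two complementary unit clauses. We identify a unit clause with its literal.

Let $\mathcal D$ be a deterministic parity automaton that reads pairs of a state label and an obligation, and recognizes
$$\bigwedge_{C\in\mathrm{Cl}}\big(\mathsf G\mathsf F(C\in K)\to C[\psi]\big).$$
The local automaton has states $(K,d)$, with the priority of $d$. Initially, $K$ is the set of prime implicates and $d$ is the initial state of $\mathcal D$.

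At $(K,d)$ and a state $s$ of the game, put $d'=\mathcal D(d,(\lambda(s),K))$. The predicate asks for actions for $\bar x$ and, for every $t\in\mathrm{succ}(s)$, an obligation $K_t$ with $(t,(K_t,d'))\in M$, subject to the following condition.

> $(*)$ Take any $C\in K$ and any actions for $\bar y$. For each $t$, let $C_t$ consist of the literals of $C$ whose goals move to $t$ under these actions. Then $C_t\in K_t$ for some $t$.

*Acceptance implies $\xi$.* We may assume that Eve's winning strategy marks only the chosen pairs $(t,(K_t,d'))$. It then defines strategies for $\bar x$ and one obligation for each track extending the initial one.

Fix strategies for $\bar y$ and a prime implicate $C$. Repeated use of $(*)$ gives a path $\pi$ and a non-increasing sequence of non-empty subclauses of $C$. Each of them belongs to the obligation at the corresponding prefix of $\pi$. The sequence stabilizes at some $C'$, and all goals of $C'$ have play $\pi$. Since $\mathcal D$ accepts, $\pi$ satisfies $C'[\psi]$. So the values of the goals satisfy $C$. As this holds for every prime implicate, they satisfy $f$.

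*$\xi$ implies acceptance.* Fix strategies for $\bar x$ that witness $\xi$. Call $C\in\mathrm{Cl}$ *valid at* a track $\sigma$ if:

- (a) some choice of strategies for $\bar y$ makes the plays of all goals of $C$ pass through $\sigma$;
- (b) under every such choice, the values of the goals satisfy $C$.

The prime implicates are valid at the initial track. At each later track, Eve uses the set of all valid clauses. By (a) and (b), this set is an obligation.

To check $(*)$, let $C$ be valid at $\sigma$ and fix actions for $\bar y$ at $\sigma$. Each non-empty $C_t$ satisfies (a) at $\sigma t$. Suppose that each of them violates (b), through some choice $\bar y^t$. Combine these choices as follows:

- on proper prefixes of $\sigma$, use a choice given by (a) for $C$;
- at $\sigma$, use the fixed actions;
- on $\sigma t$ and its extensions, use $\bar y^t$.

All goals of $C$ now pass through $\sigma$, and those of $C_t$ have the same plays as under $\bar y^t$. Thus $C$ is false, contrary to (b). So $(*)$ holds.

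Suppose next that $C$ is valid at infinitely many prefixes of a path $\pi$. By (a), at each step of $\pi$ some actions for $\bar y$ send all goals of $C$ along that step. These actions concern different tracks, so they combine into strategies under which all goals of $C$ have play $\pi$. By (b), $\pi$ satisfies $C[\psi]$. Hence $\mathcal D$ accepts along every path, and Eve wins.

*The predicate is in P.* Enumerate the polynomially many tuples of actions for $\bar x$. For each tuple, we must choose one $K_t$ per successor $t$ from the options allowed by $M$. All clauses have at most two literals. So $(*)$ is a polynomial list of constraints of two kinds:
$$C\in K_t,\qquad\qquad \ell\in K_t\ \text{ or }\ \ell'\in K_{t'}.$$
In the second kind, $t\ne t'$ and $\ell\vee\ell'\in K$. First delete all options that violate a constraint of the first kind. By Definition 2.2, two cases remain.

In the first case, all binary clauses in $K$ contain a common literal $\ell_0$. Every constraint of the second kind then reads "$\ell_0\in K_t$ or $\ell'\in K_{t'}$". Whenever no remaining option for $t$ contains $\ell_0$, delete the options for $t'$ that lack $\ell'$. Repeat this until nothing changes. No solution is lost, so we fail if some successor has no option left. Otherwise, choose an option for each successor, containing $\ell_0$ whenever possible. This choice satisfies every constraint.

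In the second case, the binary clauses in $K$ are $\ell\vee\ell'$ and $\neg\ell\vee\neg\ell'$. They have the same goals, so their constraints come in pairs with the same $t,t'$. As obligations contain no complementary unit clauses, such a pair is equivalent to three conditions:

- $K_t$ contains $\ell$ or $\neg\ell$;
- $K_{t'}$ contains $\ell'$ or $\neg\ell'$;
- exactly one of $\ell\in K_t$ and $\ell'\in K_{t'}$ holds.

Enforce the first two by deleting options. For each successor $t$, introduce Boolean variables for $\ell\in K_t$ and $\ell'\in K_t$. The remaining options for $t$ impose a relation on these two variables, and the third condition also relates two variables. What remains is an instance of 2-SAT. ∎

This completes the classification.

**Theorem 4.9 (Flat SL[BG] Model Checking).** *Fix $k\ge1$, an alternating sequence $Q_1,\dots,Q_{k+1}$, and a non-constant connective $f$. Let $g=f$ if $Q_{k+1}=\forall$, and $g=\neg f$ otherwise. Put*
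$$j=\begin{cases}0&\text{if $g$ depends on exactly one argument,}\\ k-1&\text{if $g$ is light and depends on at least two arguments,}\\ k&\text{if $g$ is heavy.}\end{cases}$$
*Consider all flat sentences with these blocks and connective $f$, over arbitrary agents, bindings, and LTL formulas. In the model, this set is P-complete if $j=0$. If $j\ge1$, it is $\Sigma^p_j$-complete when $Q_1=\exists$ and $\Pi^p_j$-complete when $Q_1=\forall$.*

*Proof.* Negating a sentence dualizes its blocks and negates its connective. So we may assume that $Q_{k+1}=\forall$ and $g=f$.

*Upper bounds.* For heavy $f$, apply Lemmas 4.5 and 4.4.

For light $f$, Lemma 4.8 gives a P-automaton for the formula made of the last two blocks and the goals. Add the other $k-1$ blocks from the inside out. Use Lemma 4.2 for an existential block, and use it between two applications of Lemma 4.3 for a universal block. After $i\ge1$ blocks we have a $\Sigma^p_i$- or $\Pi^p_i$-automaton, according to the block added last. Lemma 4.4 gives the bound, including the case $k=1$.

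If $f$ depends on one argument, the sentence is equivalent to some $\wp\flat\psi$. We use the one-goal elementariness theorem and the encasement characterization of [MMPV14]. They show that $\wp\flat\psi$ holds iff Eve can enforce $\psi$ in the following game. In each round, she chooses Skolem functions for $\wp$ over actions, and Adam chooses actions for the universal variables. The binding $\flat$ then determines the next state.

Take a deterministic parity automaton $\mathcal D$ for $\psi$. Let $\delta_d(s,M)$ be the statement $(t,\mathcal D(d,\lambda(s)))\in M$ quantified by $\wp$ over actions, where $t$ is the successor determined by $\flat$. It holds iff some choice of Skolem functions keeps all outcomes in $M$. Hence this local automaton recognizes $\wp\flat\psi$. Since $\wp$ is fixed, it is a P-automaton, and Lemma 4.4 applies.

*Lower bounds.* For $j\ge1$, combine Lemma 3.4 with Lemma 3.5 or Lemma 3.6.

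For $j=0$, fix all goals but one to constants that turn $f$ into a literal. Choose the remaining LTL formula to be $\mathsf Fp$ or its negation, so that the combination expresses $\mathsf Fp$. Let the last two blocks control the two players of a turn-based reachability game, and let earlier blocks control agents with no influence. Solving such games is P-hard [Imm81]. ∎

With a single block, every non-constant connective is NL-complete in the model. The upper bound is Theorem 4.6. The lower bound follows from graph reachability or its complement, by fixing goals as above.

For example, $\exists^*\forall^*$ sentences can be checked in polynomial time for a conjunction of any fixed number of goals, and for a disjunction or an equivalence of two goals. They are NP-complete in the model for a disjunction of three.

## 5. Conclusion

We have determined the complexity of each alternation level of SL on finite, explicitly given concurrent games. Bounding alternation does not reduce the cost in the formula, because existential quantifiers nested under temporal operators already give Tower-hardness. It does determine the cost in the model, which is NL without alternation and $\Theta^p_{k+1}$ with $k\ge1$ alternations. For flat Boolean-goal sentences, the exact level can be read from the quantifier blocks and the prime implicates of the connective or of its negation.

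Two questions are left open. Theorem 4.9 takes the worst case over bindings, and a classification for each fixed pattern of bindings would separate further tractable solution concepts. Also, Theorem 3.2 uses one agent and two variables, and we do not know whether one of each suffices without alternation.
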